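# Nonasymptotic Laplace bounds from Bayes' formula at a single point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two-sided bound of Bhattacharya and Pati (2020) on the log-marginal likelihood of a possibly misspecified model of growing dimension. Both sides are read off from one identity, evaluated at a point where the posterior density lies above, or below, a Gaussian density. Comparing the posterior with its own dilation then verifies the concentration hypothesis for generalized linear models, without tests, covering numbers or chaining. The original statements need some corrections, which we show by example to be unavoidable.

## 1 Introduction

Let $\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities for data $Y$, where $\Theta\subseteq\mathbb R^d$ is closed and convex. Write $\ell(\theta)=\log p_\theta(Y)$. A prior density $\pi(\cdot)$ determines the marginal likelihood $\mathcal Z_\gamma$ and the posterior $\gamma$ through

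$$
\mathcal Z_\gamma=\int_\Theta e^{\ell(\theta)}\pi(\theta)\,d\theta,\qquad \gamma(d\theta)=\frac{e^{\ell(\theta)}\pi(\theta)}{\mathcal Z_\gamma}\,d\theta. \tag{1.1}
$$

Laplace's method approximates $\mathcal Z_\gamma$ by a Gaussian integral (Tierney and Kadane, 1986) and underlies the Bayesian information criterion (Schwarz, 1978). For smooth likelihoods in growing dimension, see Barber et al. (2015) and Katsevich and Katsevich (2026); for singular models, see Bhattacharya et al. (2020).

Bhattacharya and Pati (2020), henceforth BP, bounded $\log\mathcal Z_\gamma$ from both sides assuming only local control of the likelihood ratio and concentration of the posterior. Their proof, the only one we know, restricts the integral to a neighborhood and runs a separate chain of integral estimates for each side. Most of their work goes into verifying concentration for generalized linear models. That step uses a lower bound on the posterior denominator, the tests of Kleijn and van der Vaart (2006), coverings of infinitely many shells, and a chaining inequality.

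In this article, both steps are replaced by pointwise comparisons of densities. The second formula in (1.1) determines $\mathcal Z_\gamma$ from the posterior density at any one point. Since one probability density cannot exceed another everywhere, we may choose a point at which that value is bounded by a Gaussian density. This gives both sides of the main theorem from a single identity. For concentration, we compare the posterior density at a distant point with its value halfway to the center. The original proof of the main theorem is already elementary, so the saving there is one of length. In the concentration step, all four of the tools listed above become unnecessary.

The ingredients have a history. Evaluating Bayes' formula at one point is the candidate's formula of Besag (1989), used for computation by Chib (1995) and for asymptotics by Chib and Kuffner (2016). The ratio of Gaussian to posterior mass in our identity is the volume correction of DiCiccio et al. (1997). Halving the argument is a familiar device for log-concave densities; see Klartag and Milman (2005) for arguments of this kind. Concavity is also used in place of tests by Altmeyer (2022) and Brunel (2026). None of our proofs relies on a result from these papers.

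## 2 Main result

Let $\mathbb P$ be the true law of $Y$, which need not belong to the model, and let $\mathbb E$ be its expectation. Let $\theta^*$ maximize $\mathbb E\ell(\theta)$ over $\Theta$. Put $\ell(\theta,\theta^*)=\ell(\theta)-\ell(\theta^*)$ and $\ell_r(\theta)=\ell(\theta)-\mathbb E\ell(\theta)$. For a positive definite matrix $W$ and $R>0$, define

$$
\mathcal E=\{\theta\in\mathbb R^d:(\theta-\theta^*)'W(\theta-\theta^*)\le Rd\},\qquad B^*=\mathcal E\cap\Theta .
$$

The four assumptions are those of BP.

**Assumption 1** (Mean of the likelihood ratio). For some positive definite $H$ and $c\in(1/2,1)$, the function $q(\theta)=(\theta-\theta^*)'H(\theta-\theta^*)/2$ satisfies $q(\theta)\le-\mathbb E\ell(\theta,\theta^*)\le q(\theta)/c$ on $B^*$.

**Assumption 2** (Fluctuation of the likelihood ratio). For some $C>0$ and $\tilde\delta\in(0,1/4)$, the event $\sup_{\theta\in B^*}|\ell_r(\theta)-\ell_r(\theta^*)|\le Cd$ has probability at least $1-\tilde\delta$.

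**Assumption 3** (Prior). The density $\pi$ is positive and continuous on $\Theta$.

**Assumption 4** (Posterior mass). For some $\eta,\delta\in(0,1/4)$, the event $\gamma(B^*)\ge1-\eta$ has probability at least $1-\delta$.

For $t>0$, let $\nu_t$ denote the law $\mathcal N_d(\theta^*,tH^{-1})$, and let $\xi\sim\mathcal N_d(0,W^{1/2}H^{-1}W^{1/2})$. Since $\theta^*+t^{1/2}W^{-1/2}\xi$ has law $\nu_t$,

$$
\nu_t(B^*)\le\nu_t(\mathcal E)=P(\|\xi\|^2\le Rd/t),\qquad\text{with equality if }\mathcal E\subseteq\Theta. \tag{2.1}
$$

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta-\tilde\delta$, both*

$$
\log\mathcal Z_\gamma\le\ell(\theta^*)-\frac{\log|H|}{2}+C_1d+\log\frac{\sup_{B^*}\pi}{1-\eta}+\log\nu_1(B^*) \tag{2.2}
$$

*and*

$$
\log\mathcal Z_\gamma\ge\ell(\theta^*)-\frac{\log|H|}{2}+C_2d+\log\inf_{B^*}\pi+\log\nu_c(B^*) \tag{2.3}
$$

*hold, where $C_1=C+\log(2\pi)/2$ and $C_2=-C+\log(2\pi)/2+(\log c)/2$.*

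The proof is in Appendix A. By (2.1), inequality (2.2) gives the upper bound in Theorem 1 of BP exactly as stated there. Inequality (2.3) is their lower bound with two corrections, without either of which it is false.

First, BP print $c/2$ in $C_2$ where we have $(\log c)/2$. This is a misprint, as their own calculation produces the factor $c^{d/2}$. Appendix C.1 shows that $(\log c)/2$ cannot be replaced by any larger function of $c$.

Second, BP write $P(\|\xi\|^2\le Rd/c)$ for $\nu_c(B^*)$, which tacitly assumes $\mathcal E\subseteq\Theta$. Appendix C.2 shows that this substitution can fail otherwise.

If $\mathcal E\subseteq\Theta$ and $C$ is regarded as an unspecified constant, even the printed inequalities follow from Theorem 1. Indeed, $(c-\log c)/2<3/5$ for $c\in(1/2,1)$, so they hold with $C+3/5$ in place of $C$, and this larger constant also satisfies Assumption 2.

## 3 Verification of assumptions

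This section and Appendix B treat the application in BP; the proof of Theorem 1 does not use them. Consider a canonical generalized linear model with

$$
\ell(\beta)=\sum_{i=1}^n\{y_ix_i'\beta-a(x_i'\beta)\},\qquad\beta\in\mathbb R^d,
$$

where $a$ is convex with first two derivatives $a^{(1)}$ and $a^{(2)}$. The design $X$ has rows $x_i'$, operator norm $\|X\|_2$ and largest absolute entry $\|X\|_\infty$. The pseudo-true parameter $\beta^*$ solves $\nabla\mathbb E\ell(\beta^*)=0$. Therefore

$$
\ell(\beta^*+u,\beta^*)=S'u-D(u),\qquad S=X'(y-\mathbb Ey), \tag{3.1}
$$

where

$$
D(u)=\sum_{i=1}^n\{a(x_i'\beta^*+x_i'u)-a(x_i'\beta^*)-a^{(1)}(x_i'\beta^*)\,x_i'u\}
$$

is convex and $D(0)=0$. Take $W=nI_d$ and $R=M^2$, so that $B^*$ is the ball of radius $M(d/n)^{1/2}$ about $\beta^*$. The only random event needed is

$$
\Omega_s=\{\|S\|\le s(nd)^{1/2}\}.
$$

### 3.1 Verification of Assumptions 1 and 2

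Suppose that $w_i\le a^{(2)}(x_i'\beta)\le w_i/c$ for all $i$ and all $\beta\in B^*$, and that $H=\sum_iw_ix_ix_i'$ is positive definite. Then Taylor's theorem gives Assumption 1, as in BP.

On $\Omega_s$, the Cauchy–Schwarz inequality gives $|S'(\beta-\beta^*)|\le sMd$ throughout $B^*$. Assumption 2 therefore holds with $C=sM$ once $\Omega_s$ is sufficiently likely. We bound its probability in two cases.

Suppose first that $\mathbb E\exp\{v'(y-\mathbb Ey)\}\le\exp(\tau^2\|v\|^2/2)$ for all $v\in\mathbb R^n$, and put $\lambda=\tau\|X\|_2$. As in Hsu et al. (2012), introduce an independent $z\sim\mathcal N_d(0,I_d)$. By Fubini's theorem,

$$
\mathbb E\,e^{\|S\|^2/(4\lambda^2)}=E_z\,\mathbb E\,e^{z'S/(\sqrt2\lambda)}\le E_z\,e^{\|z\|^2/4}=2^{d/2}.
$$

Markov's inequality now gives

$$
\mathbb P(\Omega_s^c)\le2^{d/2}e^{-9d/4}\le e^{-d}\qquad\text{for } s=3\tau\|X\|_2/\sqrt n. \tag{3.2}
$$

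Suppose instead only that the $y_i$ are uncorrelated and $\sum_i\operatorname{var}(y_i)\le n\sigma^2$. Then $\mathbb E\|S\|^2=\sum_i\operatorname{var}(y_i)\|x_i\|^2\le nd\sigma^2\|X\|_\infty^2$, and so

$$
\mathbb P(\Omega_s^c)\le\delta\qquad\text{for } s=\sigma\|X\|_\infty/\sqrt\delta. \tag{3.3}
$$

### 3.2 Verification of Assumptions 3 and 4

BP take $\pi(\beta)\propto\exp\{-\kappa\sum_jh(\beta_j)\}$, where $|h(x)-h(\tilde x)|\le D_0(1+|x-\tilde x|)$. Assumption 3 holds whenever $h$ is continuous.

Theorem 2 in Appendix B shows that, under the curvature conditions of BP, $\gamma(B^*)\ge1-e^{-d}$ on $\Omega_s$ for an explicit $M$. Together with (3.2) or (3.3), this gives Assumption 4 for $d\ge2$. The reason is that moving a point outside $B^*$ halfway to $\beta^*$ multiplies the posterior density by at least $e^{2d}$, while it divides volumes by only $2^d$. The normalizing constant cancels in this comparison.

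## Appendix A. Proof of Theorem 1

The events in Assumptions 2 and 4 hold together with probability at least $1-\delta-\tilde\delta$. Fix data for which both hold. Since $\gamma(B^*)>0$, the set $B^*$ has positive volume, so we may condition both $\gamma$ and $\nu_t$ on it. The resulting densities on $B^*$ are

$$
f(\theta)=\frac{e^{\ell(\theta)}\pi(\theta)}{\mathcal Z_\gamma\,\gamma(B^*)},\qquad g_t(\theta)=\frac{|H|^{1/2}e^{-q(\theta)/t}}{(2\pi t)^{d/2}\,\nu_t(B^*)} .
$$

Taking the logarithm of their ratio gives, at every $\theta\in B^*$,

$$
\begin{aligned}
\log\mathcal Z_\gamma={}&\ell(\theta^*)-\frac{\log|H|}{2}+\frac d2\log(2\pi t)+\log\frac{\pi(\theta)\,\nu_t(B^*)}{\gamma(B^*)}\\
&+\Big\{\ell(\theta,\theta^*)+\frac{q(\theta)}{t}\Big\}+\log\frac{g_t(\theta)}{f(\theta)} .
\end{aligned}
$$

By Assumptions 1 and 2, the term in braces is at most $Cd$ when $t=1$ and at least $-Cd$ when $t=c$. Both $f$ and $g_t$ integrate to one, so neither exceeds the other everywhere.

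For (2.2), take $t=1$ and a point where $g_1\le f$, and use $\gamma(B^*)\ge1-\eta$. For (2.3), take $t=c$ and a point where $g_c\ge f$, and use $\gamma(B^*)\le1$. ∎

## Appendix B. Posterior concentration in generalized linear models

### B.1 Assumptions on the model and the prior

**Assumption 5** (Design). The smallest eigenvalue of $n^{-1}\sum_ia^{(2)}(x_i'\beta^*)x_ix_i'$ is at least $\kappa_1>0$.

**Assumption 6** (Curvature). There are $r_1,r_2\ge0$, not both zero, such that for all $t$ and all $v\ne0$,

$$
a(t+v)-a(t)-v\,a^{(1)}(t)\ge\frac{a^{(2)}(t)\,v^2}{2(r_1+r_2|v|)} .
$$

**Assumption 7** (Prior tails). For some $L\ge0$ and all $\beta,\tilde\beta$,

$$
|\log\pi(\beta)-\log\pi(\tilde\beta)|\le L\big(d+\sqrt d\,\|\beta-\tilde\beta\|\big).
$$

Assumptions 5 and 6 come from BP, who adapt the latter from Atchadé (2017). The priors in §3.2 satisfy Assumption 7 with $L=\kappa D_0$, because $\|u\|_1\le\sqrt d\,\|u\|$. Unlike BP, we need neither a product prior nor an upper bound on the curvature.

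### B.2 Main result on posterior concentration

**Theorem 2.** *Let Assumptions 5–7 hold, and put $m=\kappa_1/\{2(r_1+1)\}$. Given $s>0$, let*

$$
M=\max\Big\{\frac{2(s+L)}{m},\ 2\Big(\frac{L+2}{m}\Big)^{1/2}\Big\},
$$

*and suppose that*

$$
r_2M\|X\|_\infty\,d\le\sqrt n. \tag{B.1}
$$

*Then, on $\Omega_s$, we have $\gamma\{\|\beta-\beta^*\|>M(d/n)^{1/2}\}\le e^{-d}$.*

BP state their concentration results in the form

$$
\mathbb P\big[\gamma\{\|\beta-\beta^*\|\le K_1(d/n)^{1/2}\}\ge1-\eta\big]\ge1-\frac{K_2}{d\eta},\qquad0<\eta<1. \tag{B.2}
$$

Their Corollary 1 asserts (B.2) for sub-Gaussian $y$ when $r_2d\|X\|_2\|X\|_\infty\le\kappa_1\sqrt n$. To recover it, treat $\chi=\|X\|_2/\sqrt n$ as a constant, as they do in their §3.1. Set $s=3\tau\chi$, $K_1=M$ and $K_2=\max\{1,(\kappa_1M/\chi)^2\}$.

If $n<K_2$, then (B.2) is vacuous, since Assumption 5 forces $d\le n$. Otherwise $\|X\|_2\ge\kappa_1M$, so their condition implies (B.1). Theorem 2 and (3.2) then give $\mathbb E\gamma\{(B^*)^c\}\le2e^{-d}\le1/d$, and (B.2) follows from Markov's inequality.

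Theorem 2 of BP asserts (B.2) when the only tail condition is

$$
\mathbb P\Big\{\Big|\sum_i(y_i-\mathbb Ey_i)\Big|>t\Big\}\le e^{-t^2/(2n\sigma_Y^2)},\qquad t>0. \tag{B.3}
$$

With constants free of $d$, this assertion is false, even for independent responses; see Appendix C.3. What Assumption 4 needs is nevertheless true. For independent responses, integrating (B.3) gives $\sum_i\operatorname{var}(y_i)\le2n\sigma_Y^2$. Hence (3.3) applies, and under (B.1) our Theorem 2 gives the rate $(d/n)^{1/2}$ at any fixed confidence level $1-\delta$.

### B.3 Proof of Theorem 2

Put $\rho=M(d/n)^{1/2}$ and let $\|u\|>\rho$. By (B.1), $r_2|x_i'u|\le r_2\sqrt d\,\|X\|_\infty\|u\|\le\|u\|/\rho$. Thus $r_1+r_2|x_i'u|\le(r_1+1)\|u\|/\rho$, and Assumptions 5 and 6 give

$$
D(u)\ge\frac{n\kappa_1\|u\|^2}{2(r_1+1)\|u\|/\rho}=mM(nd)^{1/2}\|u\| .
$$

Let $\psi$ be the posterior density of $\beta-\beta^*$. Convexity gives $D(u/2)\le D(u)/2$. By (3.1), Assumption 7 and the choice of $M$, on $\Omega_s$,

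$$
\begin{aligned}
\log\frac{\psi(u)}{\psi(u/2)}
&\le\frac{S'u-D(u)+L\sqrt d\,\|u\|}{2}+Ld\\
&\le\frac{s+L-mM}{2}\,(nd)^{1/2}\|u\|+Ld
\;\le\;-\frac{mM^2d}{4}+Ld\;\le\;-2d .
\end{aligned}
$$

Therefore

$$
\int_{\|u\|>\rho}\psi(u)\,du\le e^{-2d}\int_{\mathbb R^d}\psi(u/2)\,du=e^{-2d}\,2^d\le e^{-d}.\qquad∎
$$

## Appendix C. Some auxiliary examples

These examples serve only to justify the corrections made above. Throughout, $N$ is a standard normal variable.

### C.1 The constant in the lower bound

Take $d=1$, $\Theta=\mathbb R$ and the model $\mathcal N(\theta,1)$. Let $Y$ be uniform on $[-1/R,1/R]$. Then $\theta^*=0$ and $\ell(\theta,0)=Y\theta-\theta^2/2$. Fix $c\in(1/2,1)$ and set $W=1$ and $H=c$, so that $B^*=[-\sqrt R,\sqrt R]$. Assumption 1 holds, and the event in Assumption 2 is certain with $C=R^{-1/2}$.

Choose a positive continuous prior that equals its maximum $\pi_0$ throughout $B^*$. Then $\mathcal Z_\gamma\le\pi_0$, and hence $\gamma(B^*)\ge P(|N|\le\sqrt R-1/R)$. The event in Assumption 4 is thus certain for large $R$. The right side of (2.3) equals

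$$
\log\pi_0-Y^2/2-R^{-1/2}+\log P(N^2\le R),
$$

which is $\log\pi_0-o(1)$ as $R\to\infty$, uniformly in $Y$. Any fixed increase in $C_2$ therefore makes (2.3) fail with probability one for large $R$. This applies in particular to replacing $(\log c)/2$ by $c/2$.

### C.2 The boundary of the parameter space

In the same example, fix $R$ and take $\Theta=[-\epsilon,\epsilon]$ with the uniform prior, where $\epsilon\le\sqrt R$. Then $B^*=\Theta$, and Assumptions 1–4 hold with constants free of $\epsilon$. Also $\mathcal Z_\gamma\le(2\pi)^{-1/2}$. If $\nu_c(B^*)$ were replaced by $P(\xi^2\le R/c)$, the only term on the right of (2.3) depending on $\epsilon$ would be $\log\{1/(2\epsilon)\}$. The lower bound would then tend to infinity as $\epsilon\to0$.

### C.3 A tail condition on the sum of the responses

Take $a(t)=t^2/2$ and $\pi(\beta)\propto e^{-\|\beta\|_1}$. Let $X$ consist of $d$ columns of an $n\times n$ Hadamard matrix, so that its entries are $\pm1$ and $X'X=nI_d$. Let the $y_i$ be independent centered Gaussians, with $\operatorname{var}(y_1)=n$ and all other variances equal to one. Then $\beta^*=0$, and (B.3) holds with $\sigma_Y^2=2$. The curvature is constant, and the other hypotheses of Theorem 2 of BP hold with $\kappa_1=r_1=1$ and $r_2=0$.

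Put $\rho=K_1(d/n)^{1/2}$ and $v=2\rho S/\|S\|$. Up to a constant, the log-posterior density is $F(\beta)=S'\beta-n\|\beta\|^2/2-\|\beta\|_1$. For $\|\beta\|\le\rho$,

$$
F(\beta+v)-F(\beta)\ge2\rho\,\big(\|S\|-2n\rho-\sqrt d\big).
$$

This is nonnegative when $\|S\|\ge(2K_1+1)(nd)^{1/2}$. The ball $\{\|\beta\|\le\rho\}$ meets its translate by $v$ in a single point, so on this event its posterior mass is at most $1/2$.

Finally, $\|S\|\ge|x_1'S|/\sqrt d$, and $x_1'S/\sqrt d$ is a centered Gaussian with variance at least $nd$. The event therefore has probability at least $P(|N|\ge2K_1+1)>0$, whatever $n$ and $d$ may be. This contradicts (B.2) with $\eta=1/4$ as $d\to\infty$.
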